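# Learnable Bargaining Solutions: High-Dimensional Fair Learning Forces Nash's Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair learning can be posed as bargaining among groups, with axioms guiding the choice of criterion. We show that in high dimensions one axiom decides whether a criterion can be learned at all. Consider Gaussian linear regression with $d$ features, and suppose the predictor selected by a bargaining solution is $s$-sparse. For every Pareto optimal solution satisfying a continuity condition, we prove a dichotomy. If it satisfies Nash's independence of irrelevant alternatives, then $O(s\log(ed/s))$ samples suffice. Otherwise the sample complexity is of order $d$, even for constant $s$. With no continuity assumption, the Nash solution is the only symmetric, scale-invariant solution learnable from $o(d)$ samples, and it can be estimated at the rate of pooled sparse regression. For maximin relative improvement with $m$ groups, the best approximation ratio attainable when $s\log d\ll n\ll d$ is exactly $1/m$.

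## 1 Introduction

When several groups share one predictor, a fairness criterion decides how the gains from prediction are divided. Han, Banerjee and Sun (2026) identify the common criteria with classical bargaining solutions. They advocate maximin relative improvement, which is the Kalai–Smorodinsky (KS) solution, and suggest choosing among criteria by their axioms. Under uniform convergence, their estimator has the same $n^{-1/2}$ rate as its competitors, so the choice appears to carry no statistical cost. They leave the overparameterized regime open. Which criteria can still be learned when there are more features than observations?

The usual answer in high-dimensional statistics is that a simple target can be learned inside a large model. For bargaining solutions this can fail. Let two groups have two independent standard normal features, with regression coefficients $(3,3)$ and $(3,-3)$. KS selects $(3,0)$, which reduces each group's risk by $9$.

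Now add an independent feature $Z$. In the first group it has variance $1$ and covariance $12$ with the response. In the second it has variance $112$ and covariance $-24$. The best attainable risk reductions become $162$ and $162/7$. KS now selects $(3,1,0)$, with reductions $(14,2)$. The predictor does not use $Z$, but the existence of $Z$ costs the second group most of its gain. If $Z$ is an unknown combination of many features, a small sample cannot reveal whether it exists.

This example violates *independence of irrelevant alternatives* (IIA), the axiom of Nash (1950) that KS was designed to replace. We prove that, among continuous solutions, this axiom marks the exact boundary of high-dimensional learnability.

The contributions are the following.

1. **Learnability is equivalent to IIA.** The sample complexity of a regular solution is logarithmic in $d$ if it satisfies IIA and linear in $d$ otherwise (Theorem 3.1). The solution need not maximize any objective.
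2. **A statistical characterization of the Nash solution.** Pareto optimality, symmetry, scale invariance and learnability from $o(d)$ samples determine the Nash solution uniquely (Theorem 3.3).
3. **An estimator with the pooled rate.** Maximizing the empirical Nash product attains the sparse regression rate for all groups' samples combined (Theorem 4.1).
4. **The exact limit for relative improvement.** With $n\ll d$, a learner can guarantee a fraction $1/m$ of the maximin relative improvement, and no more. Without sparsity, KS needs order $md$ observations on a class where Nash needs $O(d+m\log m)$ (Theorem 5.1).

## 2 Problem Formulation

We use the linear model of Han et al. (2026) with Gaussian design. An *instance* $P=(P_1,\dots,P_m)$, with $m\ge2$, gives each group a centered, nonsingular Gaussian law for $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $\Sigma_g=\mathbb E_g[XX^\top]$, $c_g=\mathbb E_g[XY]$ and $R_g(\theta)=\mathbb E_g(Y-\theta^\top X)^2$. The *gain* of group $g$ over the baseline $\theta=0$ is
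$$u_g(\theta)=R_g(0)-R_g(\theta)=2c_g^\top\theta-\|\theta\|_{\Sigma_g}^2 .$$
Its ideal gain is $b_g=\max_\theta u_g(\theta)$, and its relative improvement is $\rho_g=u_g/b_g$. Vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Bargaining solutions.** The feasible set of $P$ is
$$S(P)=\{v\in\mathbb R^m: v\le u(\theta)\text{ for some }\theta\in\mathbb R^d\}.$$
We call such sets, arising in any dimension $d$, *regression sets*. Let $\mathcal S$ consist of those that contain a strictly positive vector. A *solution* is a map $\varphi$ assigning to each $S\in\mathcal S$ a Pareto optimal point of $S$. Exactly one predictor attains $\varphi(S(P))$ (Appendix A), and we denote it by $\theta_\varphi(P)$. We use three axioms.

- **Symmetry (SYM).** $\varphi(\pi S)=\pi\varphi(S)$ for every permutation $\pi$ of the groups.
- **Scale invariance (SI).** $\varphi(a\circ S)=a\circ\varphi(S)$ for every $a\in(0,\infty)^m$, where $\circ$ is coordinatewise multiplication.
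- **Independence of irrelevant alternatives (IIA).** If $S,T\in\mathcal S$, $S\subseteq T$ and $\varphi(T)\in S$, then $\varphi(S)=\varphi(T)$.

The Nash solution $\varphi_{\rm N}$ maximizes $\prod_g v_g$ over the nonnegative part of $S$. The KS solution maximizes $\min_g v_g/b_g$, with optimal value $\rho^*$. Its predictor is unique here, so it agrees with the leximin refinement.

**Definition 2.1 (Regularity).** For $K\ge1$, an instance is *$K$-bounded* if $\mathbb E_gY^2\le K$ and $\Sigma_g\preceq K\Sigma_h$ for all $g,h$. Let $\mathcal S_K$ consist of the feasible sets of $K$-bounded instances that contain $\mathbf 1/K$. Let $\operatorname{dist}(S,T)$ be the least $\eta\ge0$ with $S-\eta\mathbf 1\subseteq T$ and $T-\eta\mathbf 1\subseteq S$. A solution is *regular* if it is uniformly continuous on each $\mathcal S_K$.

Every member of $\mathcal S$ lies in some $\mathcal S_K$. The usual criteria are regular (Proposition 3.5).

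**Definition 2.2 (Sample complexity).** For $J\subseteq[d]$, let $S_J$ be the feasible set obtained from the features in $J$. The class $\mathcal P_\varphi(d,s,K,\eta)$ consists of the $K$-bounded instances in dimension $d$ for which some $J^*$ with $|J^*|\le s$ satisfies
$$\mathbf 1/K\in S_{J^*},\qquad \varphi(S(P))-\eta\mathbf 1\in S_{J^*}.$$
A learner sees $n$ independent observations from each group and returns $\hat\theta\in\mathbb R^d$. Let $n_\varphi(d,s,K,\eta,\varepsilon)$ be the least $n$ for which some learner achieves
$$u(\hat\theta)\ge\varphi(S(P))-\varepsilon\mathbf 1$$
with probability at least $3/4$ for every $P$ in this class.

For $\eta=0$, the target $\theta_\varphi(P)$ is $s$-sparse. For $\eta>0$, a sparse predictor nearly delivers the target gains. The groups' own optimal predictors may be dense.

### 2.1 Related Work

**Axiomatic bargaining.** IIA has been disputed since Luce and Raiffa (1957), and Kalai and Smorodinsky (1975) replaced it by monotonicity. Other characterizations of the Nash solution substitute different normative axioms, such as consistency across populations (Lensberg, 1988). Chambers and Echenique (2014) test bargaining theories against observed agreements. Our data are instead samples from the distributions that generate the feasible set. The proof of Theorem 3.3 adapts Nash's symmetrization argument to regression sets, which do not include the sets he used.

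**Learning with several groups.** Guarantees are known for particular objectives. These include maximin explained variance, also in high dimensions (Meinshausen and Bühlmann, 2015), minimax regret (Agarwal and Zhang, 2022; Mo et al., 2024), and power means of group risks (Cousins, 2021). Navon et al. (2022) use Nash bargaining to combine task gradients. To our knowledge, no earlier work characterizes the learnable solutions.

**Estimating optimal risk.** Detecting a dense regression signal requires order $\sqrt d$ samples with known covariance (Ingster et al., 2010), and order $d$ with unrestricted covariance (Kong and Valiant, 2018; Müller et al., 2025). We borrow both ways of hiding a signal. In particular, Lemma B.1 is a multi-direction form of Corollary 9 of Müller et al. For classification, Hanashiro et al. (2026) show that competing with each of $m$ groups' Bayes errors costs $\Omega(m\sqrt d)$ samples. Those results concern a group's optimal risk. Our lower bounds concern a sparse shared predictor, and they cover solutions whose definitions never mention optimal risks.

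## 3 Learnability as a Bargaining Axiom

### 3.1 The Dichotomy

**Theorem 3.1 (Learnability is equivalent to IIA).** *Fix $m\ge2$ and a regular solution $\varphi$.*

1. *If $\varphi$ satisfies IIA, then for all $K$ and $\varepsilon>0$ there are $\eta,C>0$ such that, for all $1\le s\le d$,*
$$n_\varphi(d,s,K,\eta,\varepsilon)\le C\,s\log(ed/s).$$
2. *If $\varphi$ violates IIA, then there are $s,K$ and $\varepsilon,c>0$ such that, for all large $d$,*
$$n_\varphi(d,s,K,0,\varepsilon)\ge c\,d .$$
*This holds even if the learner is given $J^*$. If the $\Sigma_g$ are also given, and all their eigenvalues lie in $[1/K,K]$, then $c\sqrt d$ samples are still necessary.*
3. *In either case, $n_\varphi(d,s,K,\eta,\varepsilon)\le Cd$, with $C$ depending only on $\varphi,m,K,\varepsilon$.*

The learner in part 1 runs sparse least squares for each group weighting in a fixed grid. It then pools the selected features and applies $\varphi$ to the empirical problem on that pool.

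The two directions require different forms of the axiom. The lower bound needs a violation produced by adding features, whereas IIA concerns arbitrary nested sets. The upper bound needs IIA to survive approximation. The next result supplies both.

Adding an independent block of features replaces $S$ by a Minkowski sum $S+D$. Call a pair $(S,D)$, with $S\in\mathcal S$ and $D$ a regression set, a *witness* if
$$\varphi(S+D)\in S\quad\text{and}\quad\varphi(S+D)\ne\varphi(S).$$
In a witness the new features receive coefficient zero and still change the outcome.

**Proposition 3.2 (Three forms of IIA).** *For a regular solution, the following are equivalent.*

1. *It has no witness.*
2. *It satisfies IIA.*
3. *For all $K$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If $S\subseteq T$ belong to $\mathcal S_K$ and $\varphi(T)-\eta\mathbf 1\in S$, then $\|\varphi(S)-\varphi(T)\|_\infty\le\varepsilon$.*

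### 3.2 Axiomatic Characterization of the Nash Solution

Scale invariance is the main reason to prefer relative improvement to absolute criteria. Together with symmetry and learnability, it leaves one choice.

**Theorem 3.3 (Only Nash is learnable).** *Let $\varphi$ be any solution satisfying SYM and SI, regular or not. If $\varphi=\varphi_{\rm N}$, the conclusion of Theorem 3.1(1) holds. Otherwise the conclusions of Theorem 3.1(2) hold.*

*Moreover, if $S\in\mathcal S$ arises from $s$ features, there is a regression set $D$, arising from $(m-1)s$ features, such that $\varphi(S+D)=\varphi_{\rm N}(S)$ for every solution satisfying SYM and SI.*

This also limits audits, which make no sparsity assumption.

**Corollary 3.4 (The Nash predictor cannot be rejected).** *Let $\varphi$ satisfy SYM and SI. Take an instance with $s$ features and feasible set in $\mathcal S$, and raise its noise variances to sufficiently large constants. Append $d-s$ independent standard normal features, and let $\theta_0$ be the Nash predictor. Put $k=(m-1)s$ and assume $mn<d-s-k$. Any test of $\theta_\varphi(P)=\theta_0$ that has level $\alpha$ over all instances rejects on this instance with probability at most*
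$$\alpha+\frac k2\sqrt{\frac{mn}{d-s-k-mn}} .$$

### 3.3 Comparison of Bargaining Solutions

**Proposition 3.5.** *Each objective in Table 1 has a unique Pareto optimal maximizer and defines a regular solution. The first three satisfy IIA. The last two violate it for every $m\ge2$.*

**Table 1.** Dependence of the sample complexity on $d$, at fixed sparsity and accuracy.

| Solution | Objective $W_S(v)$ | SI | IIA | Samples |
|---|---|---|---|---|
| Nash | $(\prod_g v_g)^{1/m}$, $v\ge0$ | yes | yes | $O(\log d)$ |
| Pooled least squares | $\frac1m\sum_g v_g$ | no | yes | $O(\log d)$ |
| Maximin explained variance | $\min_g v_g$ | no | yes | $O(\log d)$ |
| Minimax regret | $\min_g(v_g-b_g)$ | no | no | $\Theta(d)$ |
| Relative improvement (KS) | $\min_g v_g/b_g$ | yes | no | $\Theta(d)$ |

## 4 Empirical Nash Estimator

For the Nash solution we can give explicit dependence on every parameter. Let $\hat u_g$ be the empirical gain, and define
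$$\hat\theta_{\rm N}\in\arg\max\Big\{\prod_g\hat u_g(\theta):\ \|\theta\|_0\le s,\ \hat u(\theta)\ge0\Big\}.$$
Write $\nu=\varphi_{\rm N}(S(P))$. Let $r=\min_g\nu_g/\mathbb E_gY^2$ be the smallest group $R^2$ of the Nash predictor. Let $\kappa\in[1,m]$ be the least number such that
$$\frac{\Sigma_g}{\nu_g}\preceq\frac\kappa m\sum_h\frac{\Sigma_h}{\nu_h}\quad\text{for all }g.$$
We measure error by the average fraction of the Nash gain that is lost:
$$L(\theta)=1-\frac1m\sum_g\frac{u_g(\theta)}{\nu_g}\ \ge0 .$$

**Theorem 4.1 (Pooled rate).** *Suppose the Nash predictor is $s$-sparse, and put $H=s\log(ed/s)$. There is an absolute constant $C$ such that, if $mn\ge C\kappa\,(H+m\log(2m)/r)$, then with probability at least $9/10$,*
$$L:=L(\hat\theta_{\rm N})\le C\,\frac{H+m}{r\,mn},\qquad \min_g\frac{u_g(\hat\theta_{\rm N})}{\nu_g}\ge1-2\sqrt{\kappa L/r}-\kappa L .$$

For identical groups the problem is ordinary sparse regression with $mn$ observations, whose minimax rate is $H/(mn)$ (Verzelen, 2012). Thus, for constant $r$ and $m\le H$, learning the Nash compromise costs only a constant factor more.

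## 5 Limits of Relative Improvement

We now quantify how much of the KS objective survives. Define
$$\operatorname{eff}(\theta)=\max\{0,\min_g\rho_g(\theta)\}/\rho^*\in[0,1].$$
Let $\mathcal Q(d,s,K)$ consist of the instances with $\mathbb E_gY^2\le K$ whose KS predictor is $s$-sparse and has all gains at least $1/K$. This class does not restrict the covariances.

**Theorem 5.1 (Exact approximation ratio).** *Let $0<\varepsilon<1$.*

1. *There is $K=K(m,\varepsilon)$ such that, for $n<d-m-1$, every learner has an instance in $\mathcal Q(d,m,K)$ on which*
$$\mathbb E\operatorname{eff}(\hat\theta)\le\frac1m+\varepsilon+\frac12\sqrt{\frac n{d-m-1-n}} .$$
2. *If $n\ge C(m,K,\varepsilon)\,s\log(ed/s)$, then a learner that maximizes an empirical Nash product has $\mathbb E\operatorname{eff}(\hat\theta)\ge(1-\varepsilon)/m$ throughout $\mathcal Q(d,s,K)$.*
3. *Let $m\ge3$, and consider all instances with $r\ge1/50$ and $\kappa\le2$, with no sparsity assumption. Achieving $\mathbb E\operatorname{eff}(\hat\theta)\ge3/4$ on this class requires more than $m(d-m-1)/6$ observations in total. On the same class, $O(d+m\log m)$ observations give every group 99% of its Nash gain with probability $9/10$.*

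When $s\ge m$ and $s\log d\ll n\ll d$, Nash bargaining is therefore asymptotically minimax optimal even when judged by the KS objective.

## 6 Discussion

Han et al. (2026) present the choice between monotonicity and IIA as normative. In high dimensions it also produces an exponential gap in sample size. One can make KS learnable by computing ideal gains within a smaller model. The example in Section 1 shows that this can change the target even when the smaller model contains it. The amount of regularization then helps decide which group benefits. Under IIA, any reduction of the feature set that retains the target leaves it unchanged.

Our results have several limits. They concern Gaussian linear regression and solutions that depend only on feasible gains, which excludes criteria based on absolute risk levels. The linear lower bound uses directions of small variance; with well-conditioned covariances we prove only $\sqrt d$. The constant in Theorem 3.1(1) depends on the modulus of continuity of $\varphi$ and on a grid exponential in $m$. Finally, our estimators use best-subset search, and we make no claim about computational efficiency.

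## Appendix A. Geometry of Regression Sets

A regression set $S$ is closed and convex, because the gains are concave with compact superlevel sets. Let $\Lambda$ be the probability simplex in $\mathbb R^m$. For $\lambda\in\Lambda$, put
$$\Sigma_\lambda=\sum_g\lambda_g\Sigma_g,\quad\theta_\lambda=\Sigma_\lambda^{-1}\sum_g\lambda_gc_g,\quad v_S(\lambda)=u(\theta_\lambda),\quad h_S(\lambda)=\max_{v\in S}\lambda\cdot v .$$
Completing the square gives
$$\lambda\cdot u(\theta)=h_S(\lambda)-\|\theta-\theta_\lambda\|^2_{\Sigma_\lambda},\qquad h_S(\lambda)=\|\theta_\lambda\|^2_{\Sigma_\lambda}.\tag{1}$$
By separation, $S=\{v:\lambda\cdot v\le h_S(\lambda)\text{ for all }\lambda\in\Lambda\}$, so $\operatorname{dist}(S,T)=\max_\Lambda|h_S-h_T|$. By (1), the Pareto optimal points are exactly the $v_S(\lambda)$, and $v_S(\lambda)$ is attained only by $\theta_\lambda$. The map $v_S$ is continuous.

The Nash point $\nu>0$ of any convex set $S$ satisfies the classical first-order condition
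$$\sum_g w_g/\nu_g\le m\quad\text{for all }w\in S.\tag{2}$$
In particular, $\nu\ge w/m$ for every nonnegative $w\in S$.

**Lemma A.1.** *Let $S$ come from a $K$-bounded instance.*

1. *$R_g(\theta_\lambda)\le4K^2$ and $\|v_S(\lambda)\|_\infty\le4K^2$. Hence $h_S$ is $4K^2$-Lipschitz in $\ell_1$.*
2. *If $w\in S$ and $\lambda\cdot w\ge h_S(\lambda)-\eta$, then $w\le v_S(\lambda)+4K^{3/2}\sqrt\eta\,\mathbf 1$.*

*Proof.* We have $\Sigma_g\preceq K\Sigma_\lambda$ and $h_S\le K$. So $\|\theta_\lambda\|_{\Sigma_g}\le K$ and $R_g(\theta_\lambda)\le(\sqrt K+K)^2\le4K^2$, which gives part 1.

For part 2, take $\theta$ with $w\le u(\theta)$. By (1), $\|\theta-\theta_\lambda\|^2_{\Sigma_g}\le K\eta$. Expanding the risk and applying Cauchy–Schwarz gives
$$u_g(\theta)-u_g(\theta_\lambda)\le2\sqrt{R_g(\theta_\lambda)}\,\|\theta-\theta_\lambda\|_{\Sigma_g}\le4K^{3/2}\sqrt\eta.\qquad\square$$

**Lemma A.2.** *Regression sets are closed under permutations, positive coordinatewise scalings, Minkowski sums, and the translations $S\mapsto S-u(\theta)$. If $S\in\mathcal S_K$ and $\|x\|_\infty\le1/(2K)$, then $S+x\in\mathcal S_{4K^2}$.*

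*Proof.* Any pairs $(\Sigma_g,c_g)$ with $\Sigma_g\succ0$ define an instance once we choose $\mathbb E_gY^2>b_g$. This choice does not affect the feasible set. Permuting or scaling the pairs permutes or scales the set. Concatenating independent feature blocks adds the gains. Replacing $c_g$ by $c_g-\Sigma_g\theta$ replaces $u(\cdot)$ by $u(\theta+\cdot)-u(\theta)$. The last two operations preserve the condition $\Sigma_g\preceq K\Sigma_h$.

For the final claim, choose $\theta$ with $u(\theta)\ge\mathbf 1/K$, and put $a=u(\theta)+x\in[1/(2K),2K]^m$. A single feature with $\Sigma_g=c_g=a_g$ has feasible set $\{v:v\le a\}$. Adding this set to $S-u(\theta)$ gives $S+x$. The covariance ratios are at most $4K^2$, the ideal gains are below $2K$, and the set contains $\mathbf 1/(2K)$. $\square$

## Appendix B. Proofs of the Main Results

### B.1 The Dichotomy

**Proof of Proposition 3.2.** Statement 3 implies statement 2 on letting $\varepsilon\to0$. Statement 2 implies statement 1, because $0\in D$ gives $S\subseteq S+D$.

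Assume there is no witness. Let $S\subseteq T$ belong to $\mathcal S_K$, put $y=\varphi(T)$, and suppose $y-\eta\mathbf 1\in S$. Define
$$U_\lambda=T+\big(S-v_S(\lambda)\big),\qquad z(\lambda)=\varphi(U_\lambda)-v_T(\lambda).$$
Each $U_\lambda$ contains $T$ and has ideal gains below $2K+4K^2$. By the constructions in Lemma A.2, it lies in $\mathcal S_{6K^2}$. It also varies continuously with $\lambda$, so $z$ is continuous. Since $h_{U_\lambda}(\lambda)=h_T(\lambda)$, we have $\lambda\cdot z(\lambda)\le0$.

We now use the equilibrium argument of Gale (1955) and Nikaido (1956). By Brouwer's theorem, some $\lambda\in\Lambda$ equals the Euclidean projection of $\lambda+z(\lambda)$ onto $\Lambda$. Then $(\mu-\lambda)\cdot z(\lambda)\le0$ for every $\mu\in\Lambda$. Taking $\mu$ to be a vertex gives $z_g(\lambda)\le\lambda\cdot z(\lambda)\le0$ for every $g$. Fix this $\lambda$.

The point $v_T(\lambda)$ lies in $U_\lambda$, and $\varphi(U_\lambda)\le v_T(\lambda)$ is Pareto optimal there. Hence $\varphi(U_\lambda)=v_T(\lambda)\in T$. Since $(T,S-v_S(\lambda))$ is not a witness,
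$$\varphi(U_\lambda)=v_T(\lambda)=y .$$

Put $x=y-v_S(\lambda)$. Our hypotheses give $h_T(\lambda)-\eta\le h_S(\lambda)\le h_T(\lambda)$. Apply Lemma A.1(2) to $v_S(\lambda)\in T$ and to $y-\eta\mathbf 1\in S$. This yields
$$\|x\|_\infty\le\eta+4K^{3/2}\sqrt\eta .$$
For small $\eta$, Lemma A.2 gives $S+x\in\mathcal S_{4K^2}$. The same set $U_\lambda$ has the second decomposition
$$U_\lambda=(S+x)+(T-y),$$
where $T-y$ is a regression set and $\varphi(U_\lambda)=y\in S+x$. This pair is not a witness either, so $\varphi(S+x)=y$. Uniform continuity on $\mathcal S_{4K^2}$ now gives $\|\varphi(S)-y\|_\infty\le\varepsilon$, once $\eta$ is small in terms of $\varphi$, $K$ and $\varepsilon$. $\square$

**Proof of Theorem 3.1, parts 1 and 3.** We use Gaussian sample covariance concentration (Vershynin, 2018, Theorem 4.6.1) with a union bound. Let $\gamma\le1/2$ and
$$n\ge C\gamma^{-2}\big(k\log(ed/k)+\log(m/\delta)\big).$$
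Then, with probability at least $1-\delta$, the empirical and population second-moment matrices of $(X_I,Y)$ satisfy
$$(1-\gamma)M_{g,I}\preceq\hat M_{g,I}\preceq(1+\gamma)M_{g,I}\quad\text{for all }g\text{ and all }|I|\le k.\tag{3}$$

Fix $\eta\le1/(6K)$, and let $\Lambda_0$ be a finite $\eta/(8K^2)$-net of $\Lambda$ in $\ell_1$. Use (3) with $k=\min\{d,s|\Lambda_0|\}$, $\gamma=\eta/(2K)$ and $\delta=1/4$. This requires $O(s\log(ed/s))$ samples.

On this event, the empirical moments on $I$ define a $3K$-bounded instance, with feasible set $\hat S_I$. The support function $h_{S_I}(\lambda)$ is the weighted baseline risk minus the minimum weighted risk. Both terms are at most $K$ and are estimated with relative error at most $\gamma$. Hence $\operatorname{dist}(\hat S_I,S_I)\le\eta$.

For each $\lambda\in\Lambda_0$, choose $I_\lambda$ of size $s$ maximizing $h_{\hat S_I}(\lambda)$. Put $J=\bigcup_\lambda I_\lambda$, and return the predictor $\hat\theta$ that $\varphi$ selects for the empirical instance on $J$.

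We have $h_{S_J}\ge h_{S_{J^*}}-2\eta$ on $\Lambda_0$. By Lemma A.1, $h_{S_J}\ge h_{S_{J^*}}-3\eta$ on all of $\Lambda$. Consequently $S(P)$, $S_J$ and $\hat S_J$ belong to $\mathcal S_{3K}$, and
$$\varphi(S(P))-4\eta\mathbf 1\in S_J\subseteq S(P).$$
For small $\eta$, Proposition 3.2 puts $\varphi(S_J)$ within $\varepsilon/3$ of $\varphi(S(P))$. Regularity puts $\hat u(\hat\theta)=\varphi(\hat S_J)$ within $\varepsilon/3$ of $\varphi(S_J)$. Finally, Lemma A.1 gives $\hat R_g(\hat\theta)\le36K^2$, so $R_g(\hat\theta)\le72K^2$ and
$$|u_g(\hat\theta)-\hat u_g(\hat\theta)|\le\gamma(K+72K^2)\le37K\eta .$$
This is at most $\varepsilon/3$ for small $\eta$, proving part 1.

For part 3, take $k=d$ and $J=[d]$. Then $S_J=S(P)$, and Proposition 3.2 is not needed. $\square$

The lower bound uses the following lemma.

**Lemma B.1 (Hiding features).** *Let $N<p-k$. Let $G\in\mathbb R^{N\times(p-k)}$ and $G'\in\mathbb R^{N\times p}$ be standard Gaussian matrices, and let $O$ be a Haar orthogonal $p\times p$ matrix. Suppose these are independent of one another and of $(U,Z_\tau)$. Assume that the law of $U$ does not depend on $\tau$, and that $Z_\tau\in\mathbb R^{N\times k}$ tends to zero in probability as $\tau\to0$. Then*
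$$\limsup_{\tau\to0}\operatorname{TV}\big((U,[Z_\tau,G]O),\,(U,G')\big)\le\frac k2\sqrt{\frac N{p-k-N}} .$$

*Proof.* For a fixed matrix $B$, the law of $BO$ depends only on $BB^\top$. Also, $G'O$ has the law of $G'$. It therefore suffices to compare $(U,Z_\tau Z_\tau^\top+GG^\top)$ with $(U,G'G'^\top)$.

The Wishart matrix $GG^\top$ has a density, and translation is continuous in $L^1$. Conditioning on $(U,Z_\tau)$ and using bounded convergence shows that deleting $Z_\tau Z_\tau^\top$ changes the first law by $o(1)$ in total variation.

By Bartlett's decomposition, the Cholesky factors of $GG^\top$ and $G'G'^\top$ each have independent entries. Their laws differ only on the diagonal, where the squared entries are $\chi^2_{p-k-i+1}$ and $\chi^2_{p-i+1}$ for $i\le N$. With $\psi=(\log\Gamma)'$ and $a\ge1$,
$$\operatorname{KL}(\chi^2_{2a}\,\|\,\chi^2_{2a+k})=\log\Gamma(a+\tfrac k2)-\log\Gamma(a)-\tfrac k2\psi(a)\le\tfrac{k^2}8\psi'(a)\le\frac{k^2}{4a}.$$
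The total divergence is at most $Nk^2/(2(p-k-N))$. Pinsker's inequality finishes the proof. $\square$

**Proof of Theorem 3.1, part 2.** By Proposition 3.2 there is a witness $(S,D)$. The rest of the proof uses only this witness and does not use regularity.

Realize $S$ by $s$ features $X$, and $D$ by an independent block $Z$ of $k$ features. Fix response variances $V_g>b_g(S)+2b_g(D)$, and put $p=d-s$. Consider the following instances.

- Under $P^0$, the features are $X$ and $p$ standard normal noise features. The feasible set is $S$.
- Under $P^{\tau,O}$, the features are $X$ and $O^\top(\tau Z,W)$, where $W$ consists of $p-k$ standard normal noise features. The feasible set is $S+D$ for every $\tau>0$ and orthogonal $O$.

Here noise features are independent of all other variables. The law of $(X,Y)$ is the same in all these instances. By the definition of a witness, the targets are $(\vartheta_0,0)$ and $(\vartheta_1,0)$ respectively, for fixed $\vartheta_0\ne\vartheta_1$ in $\mathbb R^s$. The map applied to $(Z,W)$ is common to all groups. Thus all these instances belong to $\mathcal P_\varphi(d,s,K,0)$, with $J^*=[s]$ and $K$ independent of $d,\tau,O$.

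Let $\mu>0$ be the smallest eigenvalue of the covariance matrices of $X$, and let $\hat\vartheta$ be the first $s$ coordinates of $\hat\theta$. Each target equals $\theta_\lambda$ for some $\lambda$, and $\Sigma_\lambda$ is block diagonal. By (1), success implies $\mu\|\hat\vartheta-\vartheta_i\|^2\le\varepsilon$ for the relevant $i$.

Choose $\varepsilon<\mu\|\vartheta_0-\vartheta_1\|^2/4$, so that these two events are disjoint. A successful learner then forces total variation at least $1/2$ between the data law under $P^0$ and any mixture of data laws under the alternatives. Mix over Haar $O$ and let $\tau\to0$. Either $mn\ge p-k$ or Lemma B.1 applies with $N=mn$. In both cases,
$$mn\ge\frac{d-s-k}{k^2+1}.$$

*Known covariances.* Let $\ell=\lfloor p/k\rfloor$. Use the features $X$, independent copies $Z_1,\dots,Z_\ell$ of $Z$, and noise in any remaining coordinates. For $w\in\{\pm\ell^{-1/2}\}^\ell$, set $\mathbb E_g[Z_jY]=w_j\,\mathbb E_g[ZY]$. Then $\sum_jw_jZ_j$ plays the role of $Z$, and the orthogonal combinations are noise. So the feasible set is $S+D$. The null instance has $w=0$ and feasible set $S$. All these instances have the same feature covariances, with eigenvalues bounded above and below independently of $d$. The reduction to testing is unchanged.

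Let $\tilde Y$ be the standardized residual of $Y$ on $X$ in group $g$. In suitably whitened coordinates, the alternative differs from the null only through a correlation $t_g$ between $\tilde Y$ and $w^\top\zeta$, where $\zeta\sim N(0,I_\ell)$ and
$$t_g^2=\frac{b_g(D)}{V_g-b_g(S)}\le\frac12 .$$
By Mehler's formula, the one-observation likelihood ratios for $w$ and $w'$ have null inner product
$$(1-t_g^2\,w\cdot w')^{-1}\le e^{|w\cdot w'|}.$$
For independent uniform $w,w'$, we have $\mathbb E(w\cdot w')^2=1/\ell$ and $\mathbb Ee^{2N|w\cdot w'|}\le2e^{2N^2/\ell}$. Using $e^x-1\le xe^x$ and Cauchy–Schwarz, the uniform mixture satisfies
$$\chi^2\le\mathbb Ee^{N|w\cdot w'|}-1\le\sqrt2\,\frac N{\sqrt\ell}\,e^{N^2/\ell}.$$
For $N=mn\le\sqrt\ell/4$ this is below $1$, so the total variation is below $1/2$. $\square$

### B.2 Axiomatic Characterization and Comparison

**Proof of Theorem 3.3.** The Nash solution is regular and satisfies IIA by Proposition 3.5, so Theorem 3.1(1) applies to it.

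Now let $S\in\mathcal S$ and $\nu=\varphi_{\rm N}(S)$. Put $S'=\nu^{-1}\circ S$ and $S_0=S'-\mathbf 1$. By Lemma A.2, $S_0$ is a regression set with $s$ features. By (2), it lies in the half-space $\sum_gv_g\le0$. Let $\pi$ be the cyclic permutation of the groups, and define $D'=\sum_{j=1}^{m-1}\pi^jS_0$. Then
$$S'+D'=\mathbf 1+\sum_{j=0}^{m-1}\pi^jS_0 .$$
This set is invariant under $\pi$, contains $\mathbf 1$, and lies in the half-space $\sum_gv_g\le m$. SYM forces its solution to be $t\mathbf 1$ with $t\le1$, and Pareto optimality forces $t=1$.

With $D=\nu\circ D'$, SI gives $\varphi(S+D)=\nu\in S$. If $\varphi(S)\ne\nu$, then $(S,D)$ is a witness, and the proof of Theorem 3.1(2) applies. $\square$

**Proof of Corollary 3.4.** Construct $P^0$ and $P^{\tau,O}$ as in Appendix B.1, using the set $D$ from Theorem 3.3. Every $P^{\tau,O}$ satisfies the tested hypothesis, so their Haar mixture is rejected with probability at most $\alpha$. Apply Lemma B.1. $\square$

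**Proof of Proposition 3.5.** Let $S\in\mathcal S_K$, so that $b_g\in[1/K,K]$. Each $W_S$ is concave and nondecreasing, and satisfies $W_S(v+t\mathbf 1)\ge W_S(v)+t/K$ for $t\ge0$. A Pareto optimal maximizer $v$ exists, because every point of $S$ is dominated by a point of the compact frontier $v_S(\Lambda)$. For Nash, (2) gives $v\ge\mathbf 1/(mK)$.

Optimality provides a supergradient $\gamma$ of $W_S$ at $v$ with $\gamma\cdot(w-v)\le0$ for all $w\in S$. The properties above imply $\gamma\ge0$ and $\gamma\cdot\mathbf 1\ge1/K$. So $v=v_S(\lambda)$ for $\lambda=\gamma/(\gamma\cdot\mathbf 1)$, and Lemma A.1(2) gives
$$w\in S,\quad W_S(w)\ge W_S(v)-\xi\quad\Longrightarrow\quad w\le v+4K^2\sqrt\xi\,\mathbf 1.\tag{4}$$
Taking $\xi=0$ proves uniqueness.

Let $T\in\mathcal S_K$ with $\operatorname{dist}(S,T)=\eta$, and put $w=\varphi(T)-\eta\mathbf 1\in S$. The ideal gains of $S$ and $T$ differ by at most $\eta$, and all points involved are bounded in terms of $K$. Hence, uniformly as $\eta\to0$,
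$$W_S(w)\ge W_T(\varphi(T))-o(1)\ge W_T(v-\eta\mathbf 1)-o(1)\ge W_S(v)-o(1).$$
By (4), $\varphi(T)\le\varphi(S)+o(1)\mathbf 1$. Exchanging $S$ and $T$ proves regularity.

The first three objectives do not depend on $S$, so they satisfy IIA. Witnesses for the last two are constructed in Appendix B.4. $\square$

### B.3 Empirical Nash Estimator

**Proof of Theorem 4.1.** Multiplying the data of group $g$ by $\nu_g^{-1/2}$ changes neither the estimator nor $r,\kappa,L$. We may therefore assume $\nu=\mathbf 1$.

Let $\theta^*$ be the Nash predictor, $\xi=Y-X^\top\theta^*$, and $\Sigma=\sum_g\Sigma_g$. By (2), $\theta^*=\theta_\lambda$ for uniform $\lambda$. Thus (1) gives
$$mL(\theta)=\|\theta-\theta^*\|_\Sigma^2,\qquad\|\theta^*\|_\Sigma^2=m,\qquad\sum_g\mathbb E_g[\xi X]=0 .$$
Also $\mathbb E_g\xi^2\le\mathbb E_gY^2\le1/r$ and $\Sigma_g\preceq(\kappa/m)\Sigma$.

We use two standard facts (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). A product of two centered Gaussians has sub-exponential norm at most a constant times the product of their standard deviations. A sum of independent centered variables with sub-exponential norms $t_i$ exceeds $x$ in absolute value with probability at most
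$$2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_it_i^2},\frac x{\max_it_i}\Big\}\Big).$$

*Step 1: reduction to least squares.* The variable $a_g=\hat u_g(\theta^*)$ is an average of $n$ copies of $(X^\top\theta^*)(Y+\xi)$. These have mean $1$ and norm at most $C\sigma_g$, where $\sigma_g^2=\|\theta^*\|_{\Sigma_g}^2/r$. We have $\sigma_g^2\le\kappa/r$ and $\sum_g\sigma_g^2=m/r$. The tail bound and Markov's inequality show that, with probability at least $19/20$,
$$\min_ga_g\ge\tfrac12,\qquad\sum_g(a_g-1)^2\le\frac{Cm}{rn}.$$
On this event $\theta^*$ is feasible for the estimator. We have $\log x\le x-1$, and $\log a\ge(a-1)-(a-1)^2$ for $a\ge1/2$. Therefore
$$\sum_g\big(\hat u_g(\hat\theta_{\rm N})-1\big)\ge\sum_g\log\hat u_g(\hat\theta_{\rm N})\ge\sum_g\log a_g\ge\sum_g(a_g-1)-\frac{Cm}{rn}.$$
With $\delta=\hat\theta_{\rm N}-\theta^*$, this rearranges to
$$\sum_g\|\delta\|^2_{\hat\Sigma_g}\le2\sum_g\hat{\mathbb E}_g[\xi X^\top\delta]+\frac{Cm}{rn}.\tag{5}$$

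*Step 2: pooled concentration.* Fix $w$ with $\|w\|_\Sigma=1$, and put $\alpha_g=\|w\|^2_{\Sigma_g}$. Then $\sum_g\alpha_g=1$ and $\alpha_g\le\kappa/m$.

The $mn$ summands of $\sum_g\|w\|^2_{\hat\Sigma_g}$ have norms at most $C\alpha_g/n$. This sum differs from $1$ by more than $1/4$ with probability at most $2e^{-cmn/\kappa}$.

The sum $\sum_g\hat{\mathbb E}_g[\xi X^\top w]$ has mean zero, and its summands have norms at most $C\sqrt{\alpha_g/r}/n$. Its absolute value exceeds $x/\sqrt{rn}$ with probability at most $2\exp(-c\min\{x^2,x\sqrt{mn/\kappa}\})$.

For each support of size $\min\{2s,d\}$, take a $1/4$-net of the $\Sigma$-unit sphere on that support. These nets have at most $e^{CH}$ points in total. Take $x$ to be a large constant times $\sqrt H$. A union bound and the usual net estimates for linear and quadratic forms give, with probability at least $19/20$,
$$\sum_g\|w\|^2_{\hat\Sigma_g}\ge\tfrac12\|w\|_\Sigma^2,\qquad\Big|\sum_g\hat{\mathbb E}_g[\xi X^\top w]\Big|\le C\sqrt{\frac H{rn}}\,\|w\|_\Sigma$$
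for every $2s$-sparse $w$.

*Step 3: conclusion.* Substituting into (5) gives $mL=\|\delta\|_\Sigma^2\le C(H+m)/(rn)$. Finally, $\|\delta\|^2_{\Sigma_g}\le\kappa L$, so
$$u_g(\hat\theta_{\rm N})=1+2\mathbb E_g[\xi X^\top\delta]-\|\delta\|^2_{\Sigma_g}\ge1-2\sqrt{\kappa L/r}-\kappa L.\qquad\square$$

### B.4 Limits of Relative Improvement

**Construction.** Choose unit vectors $e_0,w_1,\dots,w_m\in\mathbb R^m$ with $w_g\perp e_0$ and $w_g\cdot w_h=-1/(m-1)$ for $g\ne h$. Then $\sum_gw_g=0$. The *core instance* has $X\sim N(0,I_m)$ and $c_g=e_0+Mw_g$. Its ideal gains all equal $B=1+M^2$, and its gains $u^0$ satisfy
$$\sum_gu_g^0(\vartheta)=m\big(2e_0\cdot\vartheta-\|\vartheta\|^2\big)\le m.\tag{6}$$
Both KS and minimax regret select $e_0$, with gains $\mathbf 1$.

Fix a group $j$ and $0<t<M$. The predictor $\vartheta_j=e_0+tw_j$ equals $\theta_\lambda$ for the weights $\lambda_g=(1-t/M)/m+(t/M)1\{g=j\}$. Its gains to group $j$ and to each other group are, respectively,
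$$\bar u=1+2Mt-t^2,\qquad\underline u=1-\frac{2Mt}{m-1}-t^2 .$$
We choose $M,t$ so that $\underline u>0$.

Put $q=\lambda_j/(1-\lambda_j)$, and add a feature $Z$ independent of $X$. In group $j$ it has variance $\tau^2$ and covariance $\tau A$ with $Y$. In every other group it has variance $1$ and covariance $-q\tau A$. The $\lambda$-weighted covariance is zero, so $(\vartheta_j,0)$ remains Pareto optimal. The ideal gains become $B+A^2$ for group $j$ and $B+q^2\tau^2A^2$ for the others. For small $\tau$, set
$$A^2=\frac{B(\bar u-\underline u)}{\underline u-q^2\tau^2\bar u}.$$
All relative improvements of $(\vartheta_j,0)$ are now equal, so it is the KS predictor. This gives a witness for KS. Taking instead $A^2=(\bar u-\underline u)/(1-q^2\tau^2)$ equalizes the regrets and gives a witness for minimax regret.

**Proof of Theorem 5.1.** We use the KS choice of $A$. As $\tau\to0$, the largest ideal gain tends to $B\bar u/\underline u$. We may therefore set $\mathbb E_gY^2=V:=1+B\bar u/\underline u$ for all $g$.

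Let $P^0$ be the core instance with $d-m$ standard normal noise features appended. Let $P^{j,\tau,O}$ have features $(X,O^\top(Z,W))$, where $W$ consists of $d-m-1$ standard normal noise features.

For $g\ne j$, the law $P_g^{j,\tau,O}$ tends to $P^0_g$ in total variation as $\tau\to0$, uniformly in $O$. For group $j$, apply Lemma B.1 with $k=1$ and $N=n$. The Haar mixture of the data laws is thus within $\Delta+o(1)$ of the data law under $P^0$, where
$$\Delta=\frac12\sqrt{\frac n{d-m-1-n}}.$$

Consider a predictor $\theta$ with core coordinates $\vartheta$ and coefficient $z$ on $Z$. Under $P^{j,\tau,O}$,
$$u_j(\theta)\le u_j^0(\vartheta)+2\tau A|z|,\qquad u_g(\theta)\le u_g^0(\vartheta)+2q\tau A|z|-z^2\quad(g\ne j).$$
If all its gains are positive, then $z^2\le B+2q\tau A|z|$, so $|z|$ stays bounded as $\tau\to0$. Hence, for any fixed $\omega>0$ and all sufficiently small $\tau$,
$$u(\theta)>0\quad\Longrightarrow\quad u(\theta)\le u^0(\vartheta)+\omega\mathbf 1.\tag{7}$$

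Define
$$F_j(\vartheta)=\min\Big\{1,\frac{u_j^0(\vartheta)+\omega}{\bar u}\Big\}\cdot1\{u^0(\vartheta)+\omega\mathbf 1>0\}\in[0,1].$$
Since $\rho_j(\theta)/\rho^*=u_j(\theta)/\bar u$, (7) gives $\operatorname{eff}(\theta)\le F_j(\vartheta)$ under $P^{j,\tau,O}$. By (6), $\sum_jF_j\le m(1+\omega)/\bar u$.

For any learner, some $j$ therefore has $\mathbb E_{P^0}F_j(\hat\vartheta)\le(1+\omega)/\bar u$. Transferring this bound to the mixture, we find a small $\tau$ and an $O$ for which
$$\mathbb E_{P^{j,\tau,O}}\operatorname{eff}(\hat\theta)\le1/\bar u+2\omega+\Delta.\tag{8}$$

*Part 1.* For $0<\zeta<1/2$, take $t=\sqrt{\zeta/2}$ and $M=(m-1)(1-\zeta)/(2t)$. Then $\underline u=\zeta/2$, and $\bar u\to m$ as $\zeta\to0$. Choose $\zeta$ and $\omega$ so that $1/\bar u+2\omega\le1/m+\varepsilon$. The instances lie in $\mathcal Q(d,m,K)$ with $K=\max\{V,1/\underline u\}$, and (8) gives the claim.

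*Part 2.* Work on the event (3) with $k=s$, $\delta=\varepsilon/2$ and $\gamma=\varepsilon/(12mK^2)$. Let $\mathcal A$ be the set of $s$-sparse predictors with $\hat u(\theta)\ge0$. It contains $\theta_{\rm KS}$, and $\hat u(\theta_{\rm KS})>0$. Every $\theta\in\mathcal A$ has $R_g(\theta)\le3K$, and hence $|\hat u_g(\theta)-u_g(\theta)|\le4\gamma K$.

Let $\hat v=\sum_ip_i\hat u(\theta_i)$ maximize the Nash product over the convex hull of the compact set $\hat u(\mathcal A)$. Return $\hat\theta=\sum_ip_i\theta_i$. By (2), $\hat v\ge\hat u(\theta_{\rm KS})/m$. By concavity of the gains,
$$u_g(\hat\theta)\ge\hat v_g-4\gamma K\ge\frac{u_g(\theta_{\rm KS})}m-6\gamma K\ge\Big(1-\frac\varepsilon2\Big)\frac{u_g(\theta_{\rm KS})}m .$$
Thus $\operatorname{eff}(\hat\theta)\ge(1-\varepsilon/2)/m$ with probability at least $1-\varepsilon/2$, which proves the claim.

*Part 3.* Take $M=5/4$ and $t=1/2$. For $m\ge3$, this gives $\bar u=2$, $\underline u\ge1/8$ and $V\le42$.

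The Nash gains of $P^{j,\tau,O}$ have product at least $1$, because $e_0$ is available. By (6) and (7), their sum is at most $m+o(1)$. They therefore tend to $\mathbf 1$ as $\tau\to0$. Moreover, $\Sigma_g\preceq I$ and $\frac1m\sum_g\Sigma_g\succeq\frac23I$. So $r\ge1/50$ and $\kappa\le2$ for small $\tau$.

If $n\le(d-m-1)/6$, then $\Delta\le1/(2\sqrt5)<1/4$, and the bound (8) is below $3/4$ for small $\omega$. The guarantee for the Nash gains is Theorem 4.1 with $s=d$. $\square$
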